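# Multiple Importance Sampling on Self-Generated Data and the True Regret of Conservative Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The model-free algorithms OPTIMIST and COPTIMIST evaluate policies with a truncated balance heuristic, on trajectories that they chose to collect. Their confidence interval is proved only for behavior policies fixed in advance. We determine, up to logarithms, the worst-case error of this estimator on self-generated data. For $D$ policies with bounded pairwise $\chi^2$-divergence and $n$ episodes, it overestimates by $\min\{\sqrt{D/n},n^{-1/4}\}$ and underestimates by $\min\{\sqrt{D/n},D^{1/6}n^{-1/3},1\}$. The worst-case regret of both algorithms over $K$ episodes is $\widetilde\Theta(\min\{\sqrt{DK},D^{1/6}K^{2/3},K\})$, which disproves their published $\widetilde O(\sqrt K)$ guarantee. We obtain matching bounds for every Rényi order in $(1,2]$. We also show that overestimation returns to the rate $n^{-1/2}$ exactly when the importance weights have $2+\sqrt2$ moments. Finally, for each individual finite policy class, we identify the sample size that the estimator needs. For a class of $d$-dimensional Gaussian hyperpolicies it is $e^{\Theta(\sqrt d)}$, although every Rényi divergence is bounded independently of $d$.

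## 1 Introduction

An agent that learns on a live system is often required to keep up with the policy it replaces. This requirement, called *conservative exploration*, is well understood in bandits and tabular MDPs [3, 4, 5, 6]. In continuous problems a model is rarely available, so the agent must judge new policies from the trajectories of old ones.

Daoudi et al. [1], following [7], do this with COPTIMIST, a conservative version of OPTIMIST [2]. Both algorithms reweight each trajectory by the mixture of all policies played so far, a rule known as the balance heuristic [8]. Because every trajectory informs every policy, the stated regret is only logarithmic in the number of policies.

The analysis uses a concentration inequality for independent samples from fixed policies. In the algorithms, however, the weight of a trajectory depends on policies chosen after it was observed. This raises the following question:

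*How accurate is the balance heuristic on self-generated data, and what regret do the algorithms built on it really have?*

We answer both parts. For $D$ policies with bounded $\chi^2$-divergences, and ignoring logarithms, the answer is:

| | Stated in [1, 2] | True worst case |
|---|---|---|
| Overestimation | $n^{-1/2}$ | $\min\{\sqrt{D/n},\ n^{-1/4}\}$ |
| Underestimation | $n^{-1/2}$ | $\min\{\sqrt{D/n},\ D^{1/6}n^{-1/3},\ 1\}$ |
| Regret | $\sqrt K$ | $\min\{\sqrt{DK},\ D^{1/6}K^{2/3},\ K\}$ |

First, we prove concentration bounds that hold for every learner. Second, we show that COPTIMIST's own choices produce the worst case. For $D\le\sqrt K$ it does no better than a bandit algorithm that shares no samples, and for $D=K^2$ its regret is nearly linear. Third, we find the moment condition under which pessimistic estimates keep the usual rate. We end with a result for individual policy classes.

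**Related Work.** The closest work is [1, 2], whose fixed-design inequality [2, Thm. 1] is not in question. The same feedback model is studied in [9, 10]. Reweighting past samples by an adaptively built mixture is also the basis of adaptive multiple importance sampling [11], where it is known to introduce bias. Consistency was proved in [12] for a modified scheme with growing batches. Our bounds are non-asymptotic and put no restriction on the adaptation.

Adaptive data are known to complicate inference in linear models [14] and tabular MDPs [15]. For sample means, optimistic sampling gives a negative bias and optimistic stopping a positive one [13]. Our two constructions have the same signs, and the second uses optimistic stopping directly. The upper bounds use Maurey's sparsification of convex hulls [17] and chaining. Sec. 4 is an adaptive counterpart of the sample-size question of Chatterjee and Diaconis [16].

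## 2 Notation

We consider a finite-horizon MDP with arbitrary state and action spaces. A policy $\pi$ induces a density $q_\pi$ on trajectories $\tau$. The return is $f(\tau)\in[0,1]$, and $J(\pi)=\int fq_\pi$. Ratios of the densities $q_\pi$ do not involve the dynamics, so the agent can compute them. For hyperpolicies, $\tau$ includes the sampled parameter. We use the same letter for a density and its measure.

The class $\Pi$ has at most $D$ policies, including a baseline $\pi_b$ of known value $J_b>0$. Let $J^\star=\max_{\pi\in\Pi}J(\pi)$ and $\Delta_b=J^\star-J_b$. A *learner* is any rule that picks $\pi_k\in\Pi$ from the past and then observes $\tau_k\sim q_{\pi_k}$. Its regret is $R(K)=\sum_{k\le K}(J^\star-J(\pi_k))$. For $\alpha\in(0,1)$, the conservative constraint is

$$\sum_{l\le k}J(\pi_l)\ge(1-\alpha)kJ_b\qquad\text{for all }k\le K.\tag{1}$$

## 3 The Balance Heuristic in Conservative Policy Optimization

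Fix $\epsilon\in(0,1]$ and let $\rho=\epsilon/(1+\epsilon)$. After $n$ episodes, define

$$\Phi_n=\frac1n\sum_{k\le n}q_{\pi_k},\qquad w_\pi=\frac{q_\pi}{\Phi_n},\qquad V_n(\pi)=\int q_\pi^{1+\epsilon}\Phi_n^{-\epsilon}\ge1.$$

The estimator, threshold and bonus of [1, 2] are

$$\hat J_n(\pi)=\frac1n\sum_{k\le n}\min\{C_n(\pi),w_\pi(\tau_k)\}f(\tau_k),\quad C_n(\pi)=\Big(\frac{nV_n(\pi)}{L_n}\Big)^{\frac1{1+\epsilon}},\quad\beta_n(\pi)=\frac{c_0L_nC_n(\pi)}n.\tag{2}$$

Here $c_0=\sqrt2+4/3$, and $L_n$ is the logarithm of an inverse confidence level. (The threshold is printed with exponent $\epsilon/(1+\epsilon)$ in [1]. We follow [2], and the two agree at $\epsilon=1$.)

**Algorithm 1** COPTIMIST [1]

1. Play $\pi_1=\pi_b$.
2. For $n=1,2,\dots$, select $\tilde\pi\in\arg\max_{\pi\in\Pi}\{\hat J_n(\pi)+\beta_n(\pi)\}$.
3. Play $\pi_{n+1}=\tilde\pi$ if the following check passes, and $\pi_{n+1}=\pi_b$ otherwise:
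$$(\hat J_n-\beta_n)(\tilde\pi)+\sum_{l\le n}(\hat J_n-\beta_n)(\pi_l)\ge(1-\alpha)(n+1)J_b.\tag{3}$$

OPTIMIST omits the check. The rate stated in [1, Sec. 3.1] is $\widetilde O(K^{1-\rho})$ for finite classes. It is $\widetilde O(d^\rho K^{1-\rho})$ for compact classes in $\mathbb R^d$ on which $J$ is Lipschitz.

### 3.1 Theoretical Guarantees

**Assumption 1.** *For all $\pi,\pi'\in\Pi$, $\ \int q_\pi^{1+\epsilon}q_{\pi'}^{-\epsilon}\le V$.*

By convexity, the bound also holds with a mixture of policies in place of $q_{\pi'}$. This is therefore the bounded Rényi divergence assumption [1, Asm. 2], with $V=v_\epsilon^\epsilon$.

Let $\Lambda\ge\log(2KD/\delta)$ be such that $1\le L_n\le\Lambda$ for all $n\le K$. The schedules of [1] for finite classes and for one-dimensional compact classes allow $\Lambda=O(\log(KD/\delta))$. The constant $c$ and the symbol $\lesssim$ depend only on $\epsilon$ and $V$, and also on $\alpha$ in the regret lower bound. Define two effective class sizes,

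$$d_n^+=\min\{D,\ n^{1/(1+\epsilon)}\}\ \le\ d_n^-=\min\{D,\ (nD)^{1/(2+\epsilon)},\ n\}.$$

**Theorem 3.1.** *Under Asm. 1, for every learner, with probability at least $1-\delta$, for all $n\le K$ and $\pi\in\Pi$,*

$$-c\Lambda^2\Big(\frac{d_n^-}n\Big)^\rho\le\hat J_n(\pi)-J(\pi)\le c\Lambda^2\Big(\frac{d_n^+}n\Big)^\rho.$$

*Both sides are tight up to powers of $\Lambda$. If $d_K^+\ge c\Lambda^3$, each of the following holds with probability at least $0.9$ for some learner, some problem with $V=3$ and some $\pi$:*

$$\hat J_K(\pi)-J(\pi)\gtrsim(d_K^+/K)^\rho,\qquad J(\pi)-\hat J_K(\pi)\gtrsim\big(d_K^-/(K\Lambda^3)\big)^\rho.$$

On large classes the two sides differ. Overestimation is $\widetilde O(n^{-\rho^2})$, so adaptivity squares the fixed-design exponent $\rho$. Underestimation can be $\widetilde\Omega(1)$.

**Theorem 3.2.** *Under Asm. 1, with probability at least $1-\delta$, COPTIMIST satisfies*

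$$R(K)\lesssim\Lambda^2\Big(1+\frac{\Delta_b}{\alpha J_b}\Big)K^{1-\rho}(d_K^-)^\rho.$$

*Conversely, if $d_K^-\ge c\Lambda^3$, there is a one-step problem with deterministic rewards, $V=3$, $J_b\ge1/4$ and $\Delta_b>0$ on which, with probability at least $0.9$,*

$$R(K)\gtrsim\Lambda^{-3\rho}K^{1-\rho}(d_K^-)^\rho.$$

*Both bounds also hold for OPTIMIST, without the term $\Delta_b/(\alpha J_b)$.*

The hard class can be indexed by a compact subset of $[-1,1]$ on which $J$ is 1-Lipschitz. Taking $D=\lceil K^{1+\epsilon}\rceil$ gives regret $\widetilde\Omega(K)$, which refutes the stated rates for both finite and compact classes. Enlarging $L_n$ by a factor $K^{o(1)}$ still leaves regret $K^{1-o(1)}$.

Overestimation is the error that matters when a single policy is certified for deployment. To see whether more moments remove the loss, we now allow $\epsilon>1$ in Asm. 1. We keep $\rho=\epsilon/(1+\epsilon)$ and tune the estimator (2) with $\epsilon=1$.

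**Theorem 3.3.** *Under Asm. 1 with $\epsilon>1$, for every learner, with probability at least $1-\delta$, for all $n\le K$ and $\pi\in\Pi$,*

$$\hat J_n(\pi)-J(\pi)\lesssim\Lambda^3n^{-\min\{\rho^2,1/2\}}.$$

*If $D\ge K^{1/(1+\epsilon)}\ge c\Lambda$, some learner and some problem with $V=3$ have $\hat J_K(\pi)-J(\pi)\gtrsim K^{-\rho^2}$ with probability at least $0.9$. Hence overestimation is $\widetilde O(n^{-1/2})$ for all learners and classes if and only if $1+\epsilon\ge2+\sqrt2$.*

With fixed behavior policies, two moments are enough.

**Proof sketch.** We replace $\Phi_n$ by the average of $m$ policies drawn from it. There are only $D^m$ such averages, so martingale bounds hold for all of them. A smoothed version of the weight is convex in the mixture, so the replacement can only increase it on average. This bounds overestimation. For underestimation we must also pay for each trajectory on which some policy has density above $m\Phi_n$.

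The hard instance exploits such trajectories. Its suboptimal policies each have a narrow spike on one rewarding action. Once that action is observed, the matching policy looks attractive and is played. This inflates $\Phi_n$ at the observation and erases it from the estimate of the optimal policy, which is never tried. The proofs are in App. A–C.

### 3.2 What Remains Valid

The safety proof in [1] uses the same confidence interval. Its conclusion can be recovered for another reason: without truncation, the estimates of the played policies sum to the observed return. The check is thus close to the budget of observed rewards used in [3].

**Proposition 3.4.** *Let $\epsilon\le1$. Suppose that the estimates in (3) are clipped at $1$, or that Asm. 1 holds with $V^{1/(1+\epsilon)}\le2\min_nL_n$. Then COPTIMIST satisfies (1) with probability at least $1-\sum_ne^{-L_n}$.*

The stated regret is attainable on finite classes with a different estimator. It suffices to weight each trajectory by the policy that generated it. This is a standard truncated-mean argument [18], recalled in App. D, and it shows that the loss in Thm. 3.2 comes from the algorithm and not from the problem.

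## 4 Extension to Individual Policy Classes

Thm. 3.1 concerns the worst class of a given size. For a given class, the relevant quantity is the typical maximized likelihood ratio. Let

$$F=\max_{\pi'\in\Pi}q_{\pi'},\qquad S_\pi(\eta)=\inf\{S:\ q_\pi\{F>Sq_\pi\}\le\eta\}.$$

**Theorem 4.1.** *Let Asm. 1 hold with $\epsilon\le1$, and let $\eta\in(0,1/4)$. There are $c,\eta'>0$, depending only on $\epsilon,V,\eta$, such that the following holds for every $\pi\in\Pi$ and $n\le K$.*

*(i) If $n\ge c\Lambda^{2+2/\epsilon}S_\pi(\eta')$, then for every learner and every $f$, $|\hat J_n(\pi)-J(\pi)|\le\eta$ with probability at least $1-\delta$.*

*(ii) If $c\le n\le\eta S_\pi(4\eta)$, then for the learner $\pi_{k+1}\in\arg\max_{\pi'}q_{\pi'}(\tau_k)$ and some $f$, $J(\pi)-\hat J_n(\pi)\ge2\eta$ surely.*

**Gaussian hyperpolicies.** Let $\theta\sim\mathcal N(\xi,I_d)$ with $\xi\in\{\pm d^{-1/2}\}^d$. Asm. 1 holds for every $\epsilon$ with $V=e^{2\epsilon(1+\epsilon)}$. For the target $\xi$,

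$$\log(F/q_\xi)=\|\theta\|_1/\sqrt d-\langle\xi,\theta\rangle.$$

This function is 2-Lipschitz. Under each hyperpolicy its mean is $\gamma_1\sqrt d+O(1)$, where $\gamma_1=\mathbb E|\mathcal N(0,1)|\approx0.8$. Gaussian concentration gives $S_\xi(\eta)=\Theta(e^{\gamma_1\sqrt d})$ for fixed $\eta$. Since $\log D=O(d)$, the required sample size is $e^{\gamma_1\sqrt d}$ up to a polynomial in $d$.

Here the learner in (ii) just moves the mean to the sign pattern of the last sample. By (10) below and Gaussian concentration, $\mathbb E\hat J_n(\xi)\lesssim n^{-\rho}+ne^{-\gamma_1\sqrt d}$ in *every* MDP. For $1\ll n\ll e^{\gamma_1\sqrt d}$ the estimate is near zero whatever the true value.

## 5 Conclusion

We determined the worst-case error of the truncated balance heuristic on self-generated data and the worst-case regret of OPTIMIST and COPTIMIST. The powers of $\Lambda$ and the dependence on $V$ are not optimized. As usual for minimax bounds, the hard instances depend on $K$. On Gaussian classes we showed that the estimator fails under a simple learner, but the regret of COPTIMIST itself on those classes remains open.

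## References

[1] P. Daoudi, M. Formoso, O. Gaizi, A. Azize, and E. Garcelon. Conservative exploration for policy optimization via off-policy policy evaluation. arXiv:2312.15458, 2023.

[2] M. Papini, A. M. Metelli, L. Lupo, and M. Restelli. Optimistic policy optimization via multiple importance sampling. In *ICML*, 2019.

[3] Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. In *ICML*, 2016.

[4] E. Garcelon, M. Ghavamzadeh, A. Lazaric, and M. Pirotta. Conservative exploration in reinforcement learning. In *AISTATS*, 2020.

[5] Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. S. Du. A reduction-based framework for conservative bandits and reinforcement learning. In *ICLR*, 2022.

[6] D. Li, R. Huang, C. Shen, and J. Yang. Near-optimal conservative exploration in reinforcement learning under episode-wise constraints. In *ICML*, 2023.

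[7] A. Azize and O. Gaizi. Conservative optimistic policy optimization via multiple importance sampling. arXiv:2103.03307, 2021.

[8] E. Veach and L. J. Guibas. Optimally combining sampling techniques for Monte Carlo rendering. In *SIGGRAPH*, 1995.

[9] A. M. Metelli, M. Papini, P. D'Oro, and M. Restelli. Policy optimization as online learning with mediator feedback. In *AAAI*, 2021.

[10] K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, and M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.

[11] J.-M. Cornuet, J.-M. Marin, A. Mira, and C. P. Robert. Adaptive multiple importance sampling. *Scand. J. Stat.*, 2012.

[12] J.-M. Marin, P. Pudlo, and M. Sedki. Consistency of adaptive importance sampling and recycling schemes. *Bernoulli*, 2019.

[13] J. Shin, A. Ramdas, and A. Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? In *NeurIPS*, 2019.

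[14] K. Khamaru, Y. Deshpande, T. Lattimore, L. Mackey, and M. J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.

[15] S. Madhow, D. Qiao, M. Yin, and Y.-X. Wang. Offline policy evaluation for reinforcement learning with adaptively collected data. arXiv:2306.14063, 2023.

[16] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

[18] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.

[19] D. A. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

[20] A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.

# Appendix

## A Concentration Inequalities for the Balance Heuristic

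We use two published inequalities.

- **Freedman [19].** Let $S$ be a sum of martingale differences bounded in absolute value by $b$, with total conditional variance $W$. Then $\mathbb P(|S|>\sqrt{2\sigma^2x}+2bx/3,\ W\le\sigma^2)\le2e^{-x}$.
- **Lower tail [20].** For independent $X_i\ge0$ and $t>0$, $\mathbb P(\sum_i(\mathbb EX_i-X_i)\ge t)\le\exp(-t^2/(2\sum_i\mathbb EX_i^2))$.

Union bounds over $n\le K$, over policies and over $O(\Lambda)$ dyadic values of a parameter are paid for by taking $x$ to be a large multiple of $\Lambda$. Statements marked "w.h.p." hold together with probability at least $1-\delta$.

Under Asm. 1 the policies have the same null sets, so we take their densities to be positive. Write $\Phi=\Phi_n=\sum_{a\in\Pi}\lambda_aq_a$, where $\lambda$ is the empirical distribution of the played policies. The function $Q_k=\sum_{l\le k}q_{\pi_l}$ is known before $\tau_k$ is drawn. Let

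$$Z_t=\#\{k\le n:\ F(\tau_k)\ge t\Phi(\tau_k)\}.$$

### A.1 Technical Lemmas

The lemmas in this subsection hold for every $\epsilon>0$.

**Lemma A.1.** *W.h.p., for all $n\le K$, $\pi\in\Pi$ and $t\ge1$,*

$$\#\{k\le n:w_\pi(\tau_k)\ge t\}\lesssim nt^{-1-\epsilon}+\Lambda,\qquad Z_t\lesssim nDt^{-1-\epsilon}+\Lambda.$$

*Proof.* Fix a function $h>0$. If $\Phi(\tau)\le h(\tau)$, then $Q_k(\tau)\le nh(\tau)$ for all $k\le n$, and Markov's inequality gives $\lambda\{a:q_a(\tau)\le2h(\tau)\}\ge1/2$. Hence

$$\#\{k:\Phi(\tau_k)\le h(\tau_k)\}\le2\max_{a\in\Pi}\sum_{k\le n}\mathbf 1\{q_a\le2h,\ Q_k\le nh\}(\tau_k).$$

Pointwise, $\sum_kq_{\pi_k}\mathbf 1\{Q_k\le nh\}\le nh$. So for fixed $a$, the conditional means of the indicators sum to at most $n\int h\mathbf 1\{q_a\le2h\}$, and so do their conditional variances. By Freedman's inequality, the count is $\lesssim n\max_a\int h\mathbf 1\{q_a\le2h\}+\Lambda$.

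For $h=q_\pi/t$, Asm. 1 bounds the integral by $2^\epsilon Vt^{-1-\epsilon}$. For $h=F/t$, the integrand is at most the sum of the previous integrands over $\pi$. A union bound over dyadic $t\le2nD$ and monotonicity in $t$ finish the proof. □

Fix a target $\pi$, and write $w=w_\pi$, $C=C_n(\pi)$, $\hat J=\hat J_n(\pi)$ and $J=J(\pi)$. For a function $g$ of the trajectory, let

$$\mathrm{Err}(g)=\frac1n\sum_{k\le n}(fg)(\tau_k)-\int fg\,d\Phi.$$

Let $N\ge1$, and suppose that $0\le g\le\min\{w,3N\}$ with $g=w$ on $\{w\le N\}$. Then $J-VN^{-\epsilon}\le\int fg\,d\Phi\le J$. Integrating the first bound of Lemma A.1 gives

$$\frac1n\sum_k\min\{C,w(\tau_k)\}\mathbf 1\{w(\tau_k)>N\}\lesssim N^{-\epsilon}+(N+C)\Lambda/n.$$

Therefore

$$\hat J-J\le\mathrm{Err}(g)+O\big(N^{-\epsilon}+(N+C)\Lambda/n\big),\qquad J-\hat J\le-\mathrm{Err}(g)+VN^{-\epsilon}\ \text{ if }3N\le C.\tag{4}$$

We will build $g$ from the function

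$$\chi(s)=\int_{1/2}^13(1-ts)_+^2\,dt,\qquad s\ge0.$$

It is convex and bounded, has a bounded Lipschitz derivative, and vanishes for $s\ge2$.

For a level $\ell>0$, let $s=\ell\Phi/q_\pi$ and $\nu=q_\pi/\ell$, so that $s\,d\nu=d\Phi$. Draw $a_1,a_2,\dots$ independently from $\lambda$, and write $\mathbb E_\lambda,\mathbb P_\lambda$ for this auxiliary randomness only. With $\bar\epsilon=\max\{\epsilon,1\}$, define

$$\hat s_m=\frac\ell m\sum_{i\le m}\frac{q_{a_i}}{q_\pi},\qquad\kappa_m=\sum_a\lambda_aw_a\min\{1,w_a/m\}\le1,$$

$$b_\ell=\ell^{-1}\max\{1,\ell\}^{-\epsilon},\qquad e_m=b_\ell^{1-1/\bar\epsilon}m^{-\epsilon/\bar\epsilon}.$$

Markov's inequality and Asm. 1 give $\nu\{s\le4\}\lesssim b_\ell$. The same holds for every realization of $\hat s_m$, since it also comes from a mixture of policies.

**Lemma A.2.** *Let $r_m=\big(\mathbb E_\lambda\chi(\hat s_m)-\chi(s)\big)+\mathbb E_\lambda\big(\chi(\hat s_m)-\chi(s)\big)^2$. For every $\lambda$, both terms are nonnegative, $r_m\lesssim\kappa_m$ pointwise, and $\int r_m\,d\nu\lesssim e_m$.*

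*Proof.* Nonnegativity follows from Jensen's inequality. Jensen's inequality for the probability weights $\lambda_aw_a$ also gives $\kappa_m^{\bar\epsilon}\le m^{-\epsilon}\sum_a\lambda_aw_a^{1+\epsilon}$. Hence

$$\int\kappa_m^{\bar\epsilon}\,d\Phi\le Vm^{-\epsilon}.\tag{5}$$

Let $\zeta=\hat s_m/s-1=\frac1m\sum_i(w_{a_i}-1)$ and $\varphi(z)=\min\{z^2,|z|\}$. Split $\zeta$ into the centered averages of $w_{a_i}\mathbf 1\{w_{a_i}\le m\}$ and of $w_{a_i}\mathbf 1\{w_{a_i}>m\}$. Since $\varphi(x+y)\le4x^2+2|y|$, we get $\mathbb E_\lambda\varphi(\zeta)\le4\kappa_m$.

*Points with $s\le4$.* We have $\mathbb E_\lambda\hat s_m=s$, so Taylor's formula gives $r_m\lesssim\mathbb E_\lambda\varphi(s\zeta)\lesssim s\kappa_m$. Also $\Phi\{s\le4\}\le4\nu\{s\le4\}\lesssim b_\ell$. By Hölder's inequality and (5),

$$\int_{s\le4}r_m\,d\nu\lesssim\int_{s\le4}\kappa_m\,d\Phi\lesssim e_m.$$

*Points with $s>4$.* Here $r_m\lesssim\mathbb P_\lambda(\hat s_m<2)\le\mathbb P_\lambda(\zeta\le-1/2)$. If $\kappa_m\le1/4$, the variables $w_{a_i}\mathbf 1\{w_{a_i}\le m\}$ have mean at least $3/4$ and second moment at most $m\kappa_m$. The lower tail inequality then bounds the probability by $e^{-1/(32\kappa_m)}$. So $r_m\lesssim\kappa_m^{\bar\epsilon}$, which is also true when $\kappa_m>1/4$.

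On this set $\nu\le\Phi$, so its integral is $\lesssim m^{-\epsilon}$ by (5). It is also $\lesssim\mathbb E_\lambda\nu\{\hat s_m<2\}\lesssim b_\ell$. Finally, $\min\{b_\ell,m^{-\epsilon}\}\le e_m$. □

**Lemma A.3.** *Let $U_{\ell,m}=\sqrt{b_\ell/n}+m/n+e_m$. W.h.p., for all $n\le K$, all $\pi$, and all dyadic $\ell\in[1/n,n]$ and $m\in[1,2n]$,*

$$\mathrm{Err}(\chi(s))\lesssim\Lambda^2U_{\ell,m},\qquad-\mathrm{Err}(\chi(s))\lesssim\Lambda^2U_{\ell,m}+\frac1n\sum_{k\le n}\kappa_m(\tau_k).$$

*Proof.* Let $I_k=\mathbf 1\{Q_k\le2n\nu\}$, and define the linear functional

$$M(h)=\frac1n\sum_{k\le n}\Big((I_kfh)(\tau_k)-\int I_kfh\,q_{\pi_k}\Big).$$

Where $\chi(s)\ne0$ we have $Q_n<2n\nu$, so all $I_k$ equal one. Thus $\mathrm{Err}(\chi(s))=M(\chi(s))$. Moreover $\sum_kI_kq_{\pi_k}\le2n\nu$. For a fixed $h$, the total conditional variance of $nM(h)$ is therefore at most $2n\int h^2d\nu$, whatever the learner does.

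For dyadic $i\le2n$ and a tuple $\mathbf a\in\Pi^i$, let $h_{\mathbf a}=\chi(\hat s_i)-\chi(\hat s_{i/2})$, with $h_{\mathbf a}=\chi(\hat s_1)$ if $i=1$. These are at most $e^{i\Lambda}$ fixed bounded functions. By Freedman's inequality, w.h.p. all of them satisfy

$$|M(h_{\mathbf a})|\lesssim\sqrt{\frac{i\Lambda}n\int h_{\mathbf a}^2\,d\nu}+\frac{i\Lambda}n.$$

Since this holds for all tuples, we may average it under the data-dependent $\lambda$. We have $\mathbb E_\lambda\int h_{\mathbf a}^2d\nu\lesssim b_\ell$ for $i=1$, and $\lesssim e_i$ for $i\ge2$ by Lemma A.2. The sequence $ie_i$ is nondecreasing, and $\sqrt{me_m/n}\le e_m+m/n$. Summing over the $O(\Lambda)$ dyadic $i\le m$ gives

$$|M(\mathbb E_\lambda\chi(\hat s_m))|\lesssim\Lambda^2U_{\ell,m}.$$

The remainder $h=\mathbb E_\lambda\chi(\hat s_m)-\chi(s)$ lies between $0$ and $r_m$. Hence $-M(h)\le2\int r_m\,d\nu\lesssim e_m$ and $M(h)\lesssim\frac1n\sum_k\kappa_m(\tau_k)$. □

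### A.2 Upper bounds in Theorems 3.1 and 3.3

For dyadic $N\in[1,n]$, take

$$g=\int_0^N3(1-t/w)_+^2\,dt=w\big(1-(1-N/w)_+^3\big).$$

This function satisfies the conditions of (4). Up to an error of at most $3/n$, it equals $\sum_\ell\ell\chi(\ell/w)$ over dyadic $\ell\in(1/n,N]$. Note that $\ell/w$ is the function $s$ at level $\ell$.

**The case $\epsilon\le1$.** Here $e_m=m^{-\epsilon}$, and $n^{-1/2}\le n^{-\rho}\le m/n+m^{-\epsilon}$. Using the same $m$ at all levels gives $\sum_\ell\ell U_{\ell,m}\lesssim N(m/n+m^{-\epsilon})$. By Lemma A.1,

$$\sum_k\kappa_m(\tau_k)\le Z_m+\frac1m\max_a\sum_k\min\{w_a(\tau_k),m\}^2\lesssim Z_m+\Lambda(nm^{-\epsilon}+m).$$

Also $C/n\lesssim n^{-\rho}$. Combining (4) with Lemma A.3, and rounding $N$ down and $m$ up to powers of two, we obtain for all $N,m\in[1,n]$

$$\hat J-J\lesssim N^{-\epsilon}+\Lambda^2N(m/n+m^{-\epsilon}),\tag{6}$$

$$J-\hat J\lesssim N^{-\epsilon}+\Lambda^2N(m/n+m^{-\epsilon})+NZ_m/n.\tag{7}$$

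If $3N>C$, we derive (7) at the largest dyadic level below $C/3$. Its bias is $\lesssim C^{-\epsilon}\le(\Lambda/n)^\rho$, which the middle term absorbs. If $C<3$, then $n\lesssim\Lambda$ and (7) is trivial.

Set $N=(n/m)^{1/(1+\epsilon)}$. With $m=n^{1/(1+\epsilon)}$, (6) is $\lesssim\Lambda^2(m/n)^\rho$. If $n^{1/(1+\epsilon)}\le D\le n^{1+\epsilon}$, take $m=(nD)^{1/(2+\epsilon)}$. Then $m^{-\epsilon}\le m/n$ and $Z_m\lesssim m+\Lambda$, so (7) is $\lesssim\Lambda^2(m/n)^\rho$. For $D>n^{1+\epsilon}$, the bound on underestimation is trivial.

It remains to treat $D<n^{1/(1+\epsilon)}$. There are at most $(n+1)^D$ possible mixtures $\Phi'$. For each of them and each dyadic $N\le n$, apply Freedman's inequality to the fixed function $f\min\{q_\pi/\Phi',N\}$, with $x$ a multiple of $D\Lambda$. On the event $\Phi=\Phi'$, its total conditional variance is at most $nVN^{1-\epsilon}$. Hence

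$$|\mathrm{Err}(\min\{w,N\})|\lesssim\sqrt{N^{1-\epsilon}D\Lambda/n}+ND\Lambda/n\lesssim N^{-\epsilon}+ND\Lambda/n.$$

Take $N$ of order $(n/D)^{1/(1+\epsilon)}$ in (4), treating $3N>C$ as before. This gives $|\hat J-J|\lesssim\Lambda(D/n)^\rho$.

**The case $\epsilon>1$.** Now $e_m=\sigma_\ell^2/m$ with $\sigma_\ell^2=b_\ell^{1-1/\epsilon}$. At level $\ell$, let $m$ be the least power of two that is at least $\max\{1,\sigma_\ell\sqrt n\}$. Then $m\le2n$ and

$$\ell U_{\ell,m}\lesssim\ell\big(\sqrt{b_\ell}+\sigma_\ell\big)/\sqrt n+\ell/n.$$

The factor $\ell(\sqrt{b_\ell}+\sigma_\ell)$ is at most $2$ for $\ell\le1$, and at most $2\ell^{(1+2\epsilon-\epsilon^2)/(2\epsilon)}$ for $\ell\ge1$. Take $N$ of order $n^{\epsilon/(1+\epsilon)^2}$. The factor is then $\lesssim\max\{1,n^{1/2-\rho^2}\}$ for all $\ell\le N$. Moreover $N^{-\epsilon}\lesssim n^{-\rho^2}$ and $N+C\lesssim\sqrt n$. Summing Lemma A.3 over the $O(\Lambda)$ levels and using (4) proves the bound. □

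## B Lower Bound on Overestimation

This construction serves both Thm. 3.1 and Thm. 3.3. Let $\gamma=e^{-9}$, $B=\lfloor c_1\min\{D,K^{1/(1+\epsilon)}\}\rfloor$, $T=\lfloor K/B\rfloor$ and $P=(\gamma B/K)^\rho$, where $c_1$ is a small constant. The hypotheses allow us to assume that $B$ is large and $\gamma B\ge\Lambda$.

The problem has one step. There are $B$ actions with reward $1$, called *cells*, and one action with reward $0$ that receives all remaining probability. There are $B+2\le D$ policies:

- $\mu_0$ puts mass $\gamma/K$ on each cell.
- $\mu_i$ puts mass $1/T$ on cell $i$ and $\gamma/K$ on each other cell.
- The target $\pi$ puts mass $P/B$ on each cell, so $J(\pi)=P$.

Every policy gives each cell at least $\gamma/K$. The cells thus contribute at most $P^{1+\epsilon}(K/(\gamma B))^\epsilon=1$ to the integral in Asm. 1 when its first policy is $\pi$. Otherwise they contribute at most $T^{-1}(K/(\gamma T))^\epsilon+\gamma B/K\le1$. For small $c_1$, the last action contributes at most $2$. So Asm. 1 holds with $V=3$.

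For $i=1,\dots,B$, the learner plays $\mu_i$ until cell $i$ is drawn or $T$ episodes pass. It then plays $\mu_0$ until episode $K$. The uncapped waiting times $t_i$ are independent geometric variables of mean $T$.

All weights on cells are at most $PK/(\gamma B)=(K/(\gamma B))^{1/(1+\epsilon)}\le C_K(\pi)$, so none is truncated. If $t_i\le T$, then cell $i$ has a sample and $Q_K(i)\le\gamma+t_i/T$. Therefore

$$\hat J_K(\pi)\ge\frac PB\sum_{i\le B}Y_i,\qquad Y_i=\frac{\mathbf 1\{t_i\le T\}}{\gamma+t_i/T}\in[0,1/\gamma].$$

Since $T\ge1/\gamma$,

$$\mathbb EY_i\ge\frac1{eT}\sum_{t\le T}\frac1{\gamma+t/T}\ge\frac1e\log\frac1{2\gamma}>3.$$

By Hoeffding's inequality, $\hat J_K(\pi)-J(\pi)\ge P$ with probability at least $1-e^{-2\gamma^2B}\ge0.9$. □

## C Regret Analysis of COPTIMIST

### C.1 Upper bound

On the event of Thm. 3.1, all errors and bonuses after $n$ episodes are at most $E_n=c\Lambda^2(d_n^-/n)^\rho$. The selected policy then has $J(\tilde\pi)\ge J^\star-3E_n$. Since $d_n^-$ is nondecreasing, the episodes in which $\tilde\pi$ is played cost $\lesssim\sum_{n<K}E_n\lesssim KE_K$.

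Suppose that (3) fails after $n$ episodes. Each of its terms is at least the true value minus $2E_n$. The policy of episode $l\ge2$ has value at least $J_b-3E_{l-1}$, and so does $\tilde\pi$ for $l=n+1$. Hence

$$\alpha(n+1)J_b<2(n+1)E_n+3\sum_{l\le n}E_l\lesssim KE_K.$$

So the baseline is imposed in $\lesssim1+KE_K/(\alpha J_b)$ episodes, each of which costs $\Delta_b$. □

### C.2 Lower bound

**The instance.** Let $A$ be a large constant depending on $\epsilon$ and $\alpha$, and let $\vartheta=1/100$. Define

$$u=\frac{d_K^-}{A^4\Lambda^2},\quad p=\frac u{AK},\quad B=\lceil Au\max\{1,\Lambda pu^\epsilon\}\rceil,\quad n_0=\Big\lceil\frac{A\Lambda}p\Big\rceil,\quad\Delta=\frac{n_0^{-\rho}}A,\quad\bar p=p\Big(1+\frac uB\Big).$$

Assume $d_K^-\ge2A^9\Lambda^3$. Direct substitution gives

$$p\le A^{-5}\Lambda^{-2},\qquad\bar p\le2p\le\Delta,\qquad K\ge A^3n_0,\qquad2B+1\le D.$$

The actions are $z_1,z_2,o$ with reward $0$, and $y$ and $B$ cells with reward $1$. The class consists of $\pi^\star$ and the *trap policies* $\pi_{j,i}$, for $j\in\{1,2\}$ and $i\le B$:

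| | $z_j$ | $z_{3-j}$ | $y$ | $o$ | cell $i$ | each other cell |
|---|---|---|---|---|---|---|
| $\pi_{j,i}$ | $3/8$ | $1/8$ | $1/4$ | $1/4-\bar p$ | $(1+u)p/B$ | $p/B$ |
| $\pi^\star$ | $1/4$ | $1/4$ | $1/4-\Delta$ | $1/4-2\Delta$ | $3\Delta/B$ | $3\Delta/B$ |

The baseline is $\pi_{1,1}$. Every trap policy has value $1/4+\bar p$, while $J(\pi^\star)=1/4+2\Delta$. The gap is thus at least $\Delta\gtrsim(d_K^-/(K\Lambda^3))^\rho$, and it suffices to show that $\pi^\star$ is never selected. Placing the trap policies in $[-1,0]$ and $\pi^\star$ at $1$ makes $J$ 1-Lipschitz.

Let $v=(p/B)((1+u)^{1+\epsilon}-1)$. Then

$$\frac1{2A}\min\{pu^\epsilon,1/\Lambda\}\le v\le\frac4A\min\{pu^\epsilon,1/\Lambda\}.\tag{8}$$

In Asm. 1, the actions $z_1,z_2$ contribute at most $3/2$, and $y,o$ at most $1$. The cells contribute at most $p+v$ if the first policy is a trap, and at most $(3\Delta)^{1+\epsilon}p^{-\epsilon}\le9/A$ if it is $\pi^\star$. So Asm. 1 holds with $V=3$.

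**The good event.** Consider the run in which the maximization is restricted to trap policies. We show that in this run $\pi^\star$ always has a strictly smaller index $\hat J_n+\beta_n$ than some trap policy. The true run then coincides with it.

After $n$ episodes, let $X_n$ and $Y_n$ count the draws of cells and of $y$. Let $X_n'$ count the draws of a cell that had been drawn before. With probability at least $0.9$:

- (E1) $X_n\le80pn$ and $X_n'\le80nup/B$ for all $n\le K$.
- (E2) $|X_n-\bar pn|\le\vartheta pn$ and $|Y_n-n/4|\le\alpha\vartheta n$ for $n_0\le n\le K$.
- (E3) $Y_K/K\le1/4+\Delta$.

Indeed, $X_n$ and $Y_n$ are sums of i.i.d. Bernoulli variables. So (E2) follows from Chernoff bounds, and (E3) from Chebyshev's inequality with $K\Delta^2\ge A$. For large $A$ they fail with total probability at most $1/20$.

By Doob's inequality for reverse martingales, the running average of nonnegative i.i.d. variables ever exceeds 40 times its mean with probability at most $1/40$. This gives the first part of (E1), and hence $X_K\le u$. While $X_{k-1}\le u$, a repeated draw has conditional probability at most $2up/B$. Domination by i.i.d. Bernoulli variables gives the second part.

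**Step 1: $\pi^\star$ has a smaller bonus.** Average the contribution of $z_1,z_2$ to $V_n(\pi_{j,i})$ over $j$. By strict convexity of $x^{1+\epsilon}$, it exceeds their contribution to $V_n(\pi^\star)$ by a positive constant depending only on $\epsilon$. The actions $y,o$ contribute less for $\pi^\star$ than for a trap policy, and the cells contribute at most $9/A$ for $\pi^\star$. So at each $n$, some trap policy $\pi'$ has

$$C_n(\pi')\ge C_n(\pi^\star),\qquad\beta_n(\pi')-\beta_n(\pi^\star)\ge c_2n^{-\rho},$$

where $c_2>0$ does not depend on $A$.

By (E1), $\hat J_n(\pi^\star)-\hat J_n(\pi')\le(X_n/n)(3\Delta/p)\le240\Delta$. For $n<2n_0$, this is less than $c_2n^{-\rho}$ when $A$ is large. So $\pi^\star$ is not selected for $n<2n_0$.

**Step 2: the check passes for $n\ge n_0$.** Let $C^\circ=(n/L_n)^{1/(1+\epsilon)}$. For $n\ge n_0$, every threshold is at least $C^\circ\ge(A/p)^{1/2}\ge A^3\Lambda$. Every trap policy thus has $\hat J_n\ge Y_n/n\ge1/4-\alpha\vartheta$, and $\beta_n\le3c_0(\Lambda/n_0)^\rho\le3c_0A^{-\rho}$. Each term in (3) exceeds $(1-\alpha)J_b$.

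**Step 3: which cell is selected.** Let $n\ge n_0$. Let $x_i$ count the draws of cell $i$, and let $n_i$ count the plays of $\pi_{1,i}$ or $\pi_{2,i}$. Put $\omega_i=(1+un_i/n)^{-1}$, so that $\Phi_n(i)=p/(B\omega_i)$. For fixed $j$, we have $V_n(\pi_{j,i})=W_j+v\omega_i^\epsilon$ with $W_j$ independent of $i$. Up to a term independent of $i$, $n$ times the index of $\pi_{j,i}$ is

$$x_i\min\{C(\omega_i)-\omega_i,\ u\omega_i\}+c_0L_nC(\omega_i),\qquad C(\omega)=C^\circ(W_j+v\omega^\epsilon)^{1/(1+\epsilon)}.\tag{9}$$

The second term varies over $i$ by at most

$$c_0L_nC^\circ v\le(11/A)\min\{C^\circ,u\}.$$

For $C^\circ\le u$, this follows from $v\le4/(A\Lambda)$. For $C^\circ>u$, it follows from $L_nC^\circ v\le(4/A)pL_n(C^\circ)^{1+\epsilon}=4pn/A\le4u/A$.

Call $n$ *busy* if some cell $i_0$ has $x_{i_0}\ge1$ and $\omega_{i_0}>\vartheta$. The first term of (9) at $i_0$ is then at least $\vartheta\min\{C^\circ,u\}$. For the selected policy $\pi_{j,i}$, it must therefore be at least half of that. Now $u\omega_in_i\le n$, and $n/C^\circ=L_n(C^\circ)^\epsilon\le\Lambda u^\epsilon$ when $C^\circ\le u$. So at a busy time the selected cell satisfies

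$$x_i\ge1,\qquad n_i\le(2/\vartheta)\,x_i\,(n/u+\Lambda u^\epsilon).$$

If $\Lambda pu^\epsilon>1/A$, more is true. By (8), $v\ge1/(2A^2\Lambda)$. Between $\omega_i$ and $\omega_{i_0}$ we then have $dC/d\omega\ge\rho C^\circ v/2>1$, so (9) is strictly increasing in $\omega$. It is also increasing in $x_i$. If the selected cell has $x_i=1$, it follows that $\omega_i\ge\omega_{i_0}>\vartheta$, and hence $n_i\le n/(\vartheta u)$.

**Step 4: few times are busy.** By Step 2, each busy time adds one to $n_i$ for the selected cell. Summing the bounds of Step 3 over cells, the number of busy times in $[n_0,n]$ is at most

$$X_n+(2/\vartheta)\big(X_nn/u+\Lambda u^\epsilon G_n\big).$$

Here $G_n=X_n$ if $\Lambda pu^\epsilon\le1/A$, and $G_n=\sum_{i:x_i\ge2}x_i\le2X_n'$ otherwise. By (E1) and $B\ge A\Lambda pu^{1+\epsilon}$, each of $X_n$, $X_nn/u$ and $\Lambda u^\epsilon G_n$ is at most $160n/A$. For large $A$ and $2n_0\le n\le K$, some $n'\in[(1-\vartheta)n,n]$ is therefore not busy.

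**Step 5: the evidence for $\pi^\star$ is erased.** Every cell drawn by time $n'$ has $\omega_i\le\vartheta$ at time $n'$, and hence $\omega_i\le2\vartheta$ at time $n$. By (E2), $X_{n'}\le3pn$ and $X_n-X_{n'}\le4\vartheta pn$. So $\sum_ix_i\omega_i\le10\vartheta pn$, and

$$\hat J_n(\pi^\star)\le(1-4\Delta)\frac{Y_n}n+\frac{3\Delta}{pn}\sum_ix_i\omega_i\le\frac{Y_n}n-0.96\Delta+0.3\Delta<\frac{Y_n}n.$$

The policy $\pi'$ of Step 1 has both a larger estimate and a larger bonus. Thus $\pi^\star$ is never selected, and $R(K)\ge K\Delta$. The proof applies unchanged to OPTIMIST.

Finally, (E3) gives $\hat J_K(\pi^\star)\le1/4+\Delta=J(\pi^\star)-\Delta$. This is the lower bound on underestimation in Thm. 3.1. □

## D Remaining Proofs

**Proof of Proposition 3.4.** We use induction on the episode. Playing $\pi_b$ preserves (1), so suppose that (3) passes after $n$ episodes. Then $L_n\le n$, since otherwise $\beta_n>C_n\ge\hat J_n$ for every policy. Let $\Gamma=n(L_n/n)^\rho\ge\sqrt{nL_n}\ge1$.

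Because $\sum_{l\le n}w_{\pi_l}=n$ identically, $\sum_{l\le n}\hat J_n(\pi_l)\le\sum_{k\le n}f(\tau_k)$. By the Azuma–Hoeffding inequality, the last sum is at most $\sum_{l\le n}J(\pi_l)+\Gamma/\sqrt2$, except with probability $e^{-L_n}$. The bonuses of the played policies sum to at least $c_0\Gamma$. Under either hypothesis, the estimate of $\tilde\pi$ used in (3) is at most $2\Gamma$. Since $c_0>2+1/\sqrt2$, (3) implies $\sum_{l\le n}J(\pi_l)\ge(1-\alpha)(n+1)J_b$. □

**An estimator with the stated rate.** For $\epsilon\le1$, let $C=(nV/\Lambda)^{1/(1+\epsilon)}$ and

$$\hat J_n'(\pi)=\frac1n\sum_{k\le n}\min\Big\{C,\frac{q_\pi(\tau_k)}{q_{\pi_k}(\tau_k)}\Big\}f(\tau_k).$$

Each term has conditional bias at most $VC^{-\epsilon}=C\Lambda/n$. The total conditional variance is at most $nVC^{1-\epsilon}=C^2\Lambda$. By Freedman's inequality, with probability at least $1-\delta$ all errors are at most $\beta_n'=4C\Lambda/n$.

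Play the maximizer of $\hat J_n'$ if its estimate is at least $J_b+\beta_n'$, and play $\pi_b$ otherwise. Every played policy has value at least $J_b$ and gap at most $2\beta_n'$. Hence $R(K)\lesssim\Lambda^\rho K^{1-\rho}$.

**Proof of Theorem 4.1.** (i) Let $S=S_\pi(\eta')\ge1$ and $E=\{F>Sq_\pi\}$, so $q_\pi(E)\le\eta'$. By Hölder's inequality, $q_a(E)\lesssim(\eta')^\rho$ for every $a\in\Pi$. A trajectory counted by $Z_m$ either lies in $E$ or has $w_\pi\ge m/S$. For $m\ge S$, Freedman's inequality and Lemma A.1 give w.h.p.

$$Z_m/n\lesssim(\eta')^\rho+(S/m)^{1+\epsilon}+\Lambda/n.$$

Let $t\ge N$, $m=tS\Lambda^{2/\epsilon}$ and $n\ge t\Lambda^2m$. Then (6) and (7) give

$$|\hat J_n(\pi)-J(\pi)|\lesssim N^{-\epsilon}+N\big(t^{-\epsilon}+(\eta')^\rho\big).$$

Choose $N$ large, then $t$ large and $\eta'$ small.

(ii) This learner ensures $Q_n(\tau_k)\ge F(\tau_k)$ for all $k<n$. Hence

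$$\hat J_n(\pi)\le\frac{C_n(\pi)}n+\sum_{k<n}\frac{q_\pi(\tau_k)}{F(\tau_k)}f(\tau_k).\tag{10}$$

Take $f=\mathbf 1\{F\ge S_\pi(4\eta)q_\pi\}$, so that $J(\pi)\ge4\eta$. The sum in (10) is at most $n/S_\pi(4\eta)\le\eta$. The first term is $\lesssim n^{-\rho}$, so it is at most $\eta$ for $n\ge c$. □
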